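\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A Simpler Proof of the One-Round Map-Reduce\\ Lower Bound for Hamming Distance 1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the cost of finding all pairs of $b$-bit strings at Hamming distance~1 in one round of map-reduce. Afrati, Das Sarma, Salihoglu, and Ullman proved that, in their model of mapping schemas, reducers of size at most $q\ge2$ force a replication rate of at least $b/\log_2q$. We give a simpler proof of the same theorem. To each reducer we attach a table of ratios, and we multiply its entries in two ways. Each row multiplies to the size of the reducer, while each output accounts for two entries whose product is at least~4. The proof needs no inductive hypothesis, calculus, convexity, or entropy. Its one nontrivial inequality is $(s+t)^2\ge4st$.
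\end{abstract}

\section{Introduction}

We take the basics of map-reduce \cite{DG} as known. Afrati, Das Sarma, Salihoglu, and Ullman \cite{ADSU} asked how much communication a one-round computation needs when its reducers are small, and they gave bounds for several problems. Our subject is their main theorem \cite[Theorem~3.2]{ADSU}, which concerns pairs of bit strings that differ in one position.

\subsection{Communication and Reducer Size}

Two strings can be compared only if some reducer receives both. A small reducer contains few close pairs, so each string must, on average, be sent to many reducers. The theorem says that for strings of length $b$ and reducers that hold at most $q$ strings, this average is at least $b/\log_2q$.

All the difficulty lies in one fact: among $m$ bit strings there are at most $(m/2)\log_2m$ pairs at distance~1. With $e$ for the number of pairs, this fact reads $4^e\le m^m$. That form suggests looking for a product to which each string contributes $m$ and each pair contributes at least~4. We exhibit such a product.

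\subsection{Outline of the Paper}

\begin{itemize}
\item We recall the problem and the model (Section~\ref{model-sect}).
\item We prove $4^e\le m^m$ (Section~\ref{outputs-subsect}) and deduce the theorem (Section~\ref{lower-subsect}). These two subsections are the whole proof, and they use no outside result.
\item We read off from the proof when the bound is attained (Section~\ref{upper-subsect}).
\item We compare the proof with the earlier ones (Section~\ref{compare-sect}).
\end{itemize}

\subsection{Related Work}
\label{related-subsect}

The bound $e\le(m/2)\log_2m$ is the usual weak form of the edge-isoperimetric inequality for the hypercube. The exact maximum of $e$ is due to Harper, Lindsey, Bernstein, and Hart \cite{Harper,Lindsey,Bernstein,Hart}. Beame and Rashtchian \cite{BR} develop the connection between isoperimetry and similarity joins, and they treat larger distances.

The weak form has two standard short proofs. One is an induction on the length of the strings, as in \cite{ADSU}; see \cite[Lemma~4.10]{Anthony} for a recent version. The other applies Han's entropy inequality \cite{Han}. It is presented in \cite[Section~4.4]{BLM} and extended to product graphs in \cite{DS}. The entropy proof is a close relative of ours, since the identity we use along each row of the table is the chain rule for probabilities.

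The other close relative is the work of Mehrabian, Mitsche, and Pra{\l}at \cite{MMP}. They prove the same bound for all graphs with a ``good edge-labelling,'' a class that includes the subgraphs of hypercubes. They count monotone walks by means of a game in which two numbers are both replaced by their sum, and they show that greedy play is optimal. That game reappears as Problem~C2 of the 2014 IMO Shortlist \cite{IMO}, which we cite from memory. Its solution observes that each move at least quadruples the product of the numbers, because $(s+t)^2\ge4st$. The idea of gaining a factor of~4 per edge should be credited there, and combining it with the walk count of \cite{MMP} gives another proof of the bound.

Thus the theorem is known, and so is each of our two ingredients. What we contribute is the table that joins them directly, with no entropies, walks, or game. We know of no earlier appearance of this argument, although something so short may be folklore.

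\section{The Model}
\label{model-sect}

The definitions in this section are those of \cite{ADSU}, specialized to one problem.

\subsection{The Problem}

Fix an integer $b\ge1$. In the \emph{Hamming-distance-1 problem}, the \emph{inputs} are the $2^b$ bit strings of length $b$. The \emph{outputs} are the unordered pairs of inputs that differ in exactly one position. An output is specified by that position and the other $b-1$ bits, so there are $b2^{b-1}$ outputs.

\subsection{Mapping Schemas}

A \emph{reducer} is a set of inputs, and it \emph{covers} an output if it contains both strings of that output. A \emph{mapping schema with reducer size $q$} is a list of reducers $X_1,\ldots,X_p$ such that:
\begin{enumerate}
\item Each $X_i$ has size $q_i\le q$.
\item Each output is covered by at least one $X_i$.
\end{enumerate}
The \emph{replication rate} of the schema is
\[
r=\frac{1}{2^b}\sum_{i=1}^p q_i .
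\]
Empty reducers contribute nothing, so we discard them. Since an output has two strings, a schema can exist only if $q\ge2$.

\section{The Hamming-Distance-1 Problem}

\subsection{Bounding the Outputs of One Reducer}
\label{outputs-subsect}

\begin{lemma}
\label{table-lemma}
If a reducer has $m\ge1$ inputs and covers $e$ outputs, then $4^e\le m^m$.
\end{lemma}

\begin{proof}
For a string $x$ of the reducer, let $n_j(x)$ be the number of strings of the reducer that have the same first $j$ bits as $x$. Thus
\[
m=n_0(x)\ge n_1(x)\ge\cdots\ge n_b(x)=1 .
\]
Make a table with a row for each such $x$ and columns $j=1,\ldots,b$, and write $n_{j-1}(x)/n_j(x)$ in cell $(x,j)$. Every entry is at least~1. The product of each row telescopes to $m$, so the product of the whole table is $m^m$.

Suppose the reducer covers $\{x,y\}$, where $x$ and $y$ differ in bit $j$. Give this output the cells $(x,j)$ and $(y,j)$, and put $s=n_j(x)$ and $t=n_j(y)$. A string that begins with the common first $j-1$ bits of $x$ and $y$ agrees with exactly one of them in bit $j$. Hence $n_{j-1}(x)=n_{j-1}(y)=s+t$, and the two entries have product
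\[
\frac{s+t}{s}\cdot\frac{s+t}{t}=4+\frac{(s-t)^2}{st}\ge4 .
\]
No cell is given to two outputs, because $x$ and $j$ determine $y$. So the product of the whole table is at least $4^e$.
\end{proof}

\begin{example}
Table~\ref{example-tab} shows a reducer with five inputs. It covers five outputs, marked $A$ through $E$, whose pairs of entries have products $25/6$, $25/6$, $9/2$, $4$, and $4$. The unmarked entries are at least~1 and each row has product~5, so $4^5\le5^5$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|l|}
\hline
$x$ & $j=1$ & $j=2$ & $j=3$\\ \hline\hline
000 & $5/3\quad A$ & $3/2\quad C$ & $2\quad D$\\
001 & $5/3\quad B$ & $3/2$ & $2\quad D$\\
010 & $5/3$ & $3\phantom{/2}\quad C$ & $1$\\
100 & $5/2\quad A$ & $1$ & $2\quad E$\\
101 & $5/2\quad B$ & $1$ & $2\quad E$\\ \hline
\end{tabular}
\caption{The table for one reducer. Cells with the same letter belong to the same output.}
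\label{example-tab}
\end{table}

\subsection{The Lower Bound on Replication Rate}
\label{lower-subsect}

\begin{theorem}[{\cite[Theorem 3.2]{ADSU}}]
\label{main-thm}
Let $b\ge1$ and $q\ge2$. Every mapping schema with reducer size $q$ for the Hamming-distance-1 problem on $b$-bit strings has replication rate $r\ge b/\log_2q$.
\end{theorem}

\begin{proof}
Let $X_i$ cover $e_i$ outputs. All outputs are covered, so $\sum_i e_i\ge b2^{b-1}$. By Lemma~\ref{table-lemma} and $q_i\le q$,
\begin{equation}
\label{chain-eq}
2^{b2^b}=4^{b2^{b-1}}\le\prod_{i=1}^p4^{e_i}\le\prod_{i=1}^p q_i^{q_i}\le\prod_{i=1}^p q^{q_i}=q^{r2^b}.
\end{equation}
Therefore $2^b\le q^r$, that is, $r\ge b/\log_2q$.
\end{proof}

\subsection{Matching Upper Bounds}
\label{upper-subsect}

The table also shows when the bound is met exactly. The ``if'' part below is the Splitting Algorithm of \cite{ADMPU,ADSU}. The ``only if'' part could also be deduced from the known fact that subcubes are the only sets with $4^e=m^m$ (see \cite{Ellis}).

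\begin{corollary}
Let $b\ge1$ and $q\ge2$. A mapping schema with reducer size $q$ and $r=b/\log_2q$ exists if and only if $q=2^k$ for a positive integer $k$ that divides $b$.
\end{corollary}

\begin{proof}
Suppose $q=2^k$ and $k$ divides $b$. Cut the positions into $b/k$ blocks of length $k$. For each block and each setting of the bits outside it, make a reducer of the $2^k$ strings with that setting. These reducers cover every output, and each input lies in $b/k$ of them.

Conversely, suppose $r=b/\log_2q$. Then every step of Equation~\ref{chain-eq} is an equality. So each output is covered exactly once, and each reducer has $q_i=q$ and gives equality in Lemma~\ref{table-lemma}. Equality in the lemma forces $s=t$ for each covered output, so that its two entries are~2, and it forces all other entries to be~1. Each row has product $q$. Hence $q=2^k$ for a positive integer $k$, and each reducer containing a string $x$ covers exactly $k$ of the outputs involving $x$. There are $b$ such outputs, each covered once, so $k$ divides~$b$.
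\end{proof}

\section{Comparison with Earlier Proofs}
\label{compare-sect}

The passage from the lemma to the theorem is the counting step of \cite{ADSU}, written with products. The saving is in the lemma. Table~\ref{compare-tab} lists what each proof of it requires.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Proof} & \textbf{Framework} & \textbf{Key estimate}\\ \hline\hline
Induction \cite{ADSU} & induction on $b$ & Equation~\ref{old-eq}\\ \hline
Entropy \cite{BLM} & conditional entropy & conditioning does not increase entropy\\ \hline
Game \cite{MMP} & monotone walks and a game & greedy play is optimal\\ \hline
\cite{MMP} with \cite{IMO} & monotone walks and a game & $(s+t)^2\ge4st$\\ \hline
This paper & a telescoping product & $(s+t)^2\ge4st$\\ \hline
\end{tabular}
\caption{Ingredients of the proofs that $e\le(m/2)\log_2m$.}
\label{compare-tab}
\end{table}

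\subsection{The Inductive Proof}

This proof splits the reducer by its first bit into parts of sizes $y\le z$. It bounds the outputs inside each part by induction and the outputs between the parts by $y$. It must then verify that
\begin{equation}
\label{old-eq}
y\log_2y+z\log_2z+2y\le(y+z)\log_2(y+z),
\end{equation}
which is usually done by differentiation or by concavity of the binary entropy function. Equation~\ref{old-eq} pays for all the crossing outputs at once. We pay for one output at a time, and the estimate then reduces to the nonnegativity of a square. We also have no basis to check and no smaller part to single out.

\subsection{The Entropy Proof}

Let $W=W_1\cdots W_b$ be a uniformly random string of the reducer, and measure entropy in bits. With the proof of Han's inequality written out, the argument is
\[
\log_2m=\sum_{j=1}^bH(W_j\mid W_1,\ldots,W_{j-1})\ge\sum_{j=1}^bH\bigl(W_j\mid (W_l)_{l\ne j}\bigr)=\frac{2e}{m}.
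\]
This line rests on three facts: the chain rule, the monotonicity of entropy under conditioning (proved by Jensen's inequality), and the evaluation of the last sum. We keep only the first, as a cancellation of fractions. Indeed, $H(W_j\mid W_1,\ldots,W_{j-1})$ is the average of the logarithms in column $j$ of our table. The pairing of cells replaces both of the other facts, and entropy never has to be defined.

\subsection{The Proof by a Game}

Even when shortened by the observation of \cite{IMO}, the argument of \cite{MMP} has several stages. One orders the edges, checks that the counts of monotone walks evolve by the rules of the game, and shows that a monotone walk in the hypercube is determined by its first and last vertices. Our counts $n_j(x)$ are defined outright, and their first and last values are evident, so these stages disappear. The price is generality, since our proof applies only to bit strings.

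\section{Summary}

We have reproved the bound $r\ge b/\log_2q$ for every mapping schema for the Hamming-distance-1 problem, for all $b\ge1$ and $q\ge2$. The proof multiplies the entries of one table per reducer, first by rows and then by outputs. The same table identifies the reducer sizes for which the bound is exact.

\subsection{Open Problems}

We used distance~1 to ensure that a string and a position determine at most one output. At larger distances, many outputs containing $x$ can have the same first differing bit, and they would compete for one cell. We do not know whether sharing cells among them leads to useful bounds. Nor do we know whether a table of this kind can give the exact maximum number of outputs of a reducer whose size is not a power of~2.

\begin{thebibliography}{99}

\bibitem{ADMPU}
F.~N. Afrati, A.~Das Sarma, D.~Menestrina, A.~Parameswaran, and J.~D. Ullman.
Fuzzy joins using MapReduce. In \emph{ICDE}, 2012.

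\bibitem{ADSU}
F.~N. Afrati, A.~Das Sarma, S.~Salihoglu, and J.~D. Ullman.
Upper and lower bounds on the cost of a map-reduce computation. arXiv:1206.4377, 2012.

\bibitem{Anthony}
M.~Anthony.
Chamber geometry and specification numbers of Boolean threshold functions. arXiv:2606.29477, 2026.

\bibitem{BR}
P.~Beame and C.~Rashtchian.
Massively-parallel similarity join, edge-isoperimetry, and distance correlations on the hypercube. arXiv:1611.04999, 2016.

\bibitem{Bernstein}
A.~J. Bernstein.
Maximally connected arrays on the $n$-cube. \emph{SIAM J. Appl. Math.}, 15:1485--1489, 1967.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{DG}
J.~Dean and S.~Ghemawat.
MapReduce: Simplified data processing on large clusters. In \emph{OSDI}, 2004.

\bibitem{DS}
S.~Diskin and W.~Samotij.
Isoperimetry in product graphs. \emph{Electron. J. Combin.}, 32(3), Paper~12, 2025. arXiv:2407.02058.

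\bibitem{Ellis}
D.~Ellis.
Almost isoperimetric subsets of the discrete cube. arXiv:1310.8179.

\bibitem{Han}
T.~S. Han.
Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control}, 36(2):133--156, 1978.

\bibitem{Harper}
L.~H. Harper.
Optimal assignments of numbers to vertices. \emph{SIAM J. Appl. Math.}, 12:131--135, 1964.

\bibitem{Hart}
S.~Hart.
A note on the edges of the $n$-cube. \emph{Discrete Math.}, 14:157--163, 1976.

\bibitem{IMO}
International Mathematical Olympiad.
\emph{Shortlisted Problems with Solutions}, 55th IMO, 2014. Problem~C2.

\bibitem{Lindsey}
J.~H. Lindsey.
Assignment of numbers to vertices. \emph{Amer. Math. Monthly}, 71:508--516, 1964.

\bibitem{MMP}
A.~Mehrabian, D.~Mitsche, and P.~Pra{\l}at.
On the maximum density of graphs with good edge-labellings. arXiv:1211.2641, 2012.

\end{thebibliography}

\end{document}
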